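# A Coding Theorem for Overcomplete ℓ1 Dictionary Learning on Stationary Ergodic Textures

Claude

*Autonomous unpublished manuscript*

***Abstract*— How many atoms does a texture need? We answer this question for ℓ1 dictionary learning on $m$-pixel patches of any stationary ergodic random field of finite variance, in the limit where both $m$ and the redundancy $k/m$ of the dictionary tend to infinity. No sparse generative model is assumed. When $k$ is at most exponential in $m$ and the ℓ1 weight is proportional to $\sqrt{\log(k/m)}$, the optimal loss per pixel converges to the value of a convex problem. The limiting residual is the projection of the texture onto an explicit set of incompressible fields. For subexponential $k$ these are the subgaussian fields. In that range we determine the leading term of the log-redundancy needed for a given error and ℓ1 budget, and bound it on both sides by integrals of Shannon's rate-distortion function. A random dictionary that does not depend on the texture attains the limiting loss. We also find the number of atoms selected by an atom counting penalty, in an averaged sense. Bounded redundancy is not covered.**

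***Index Terms*— Dictionary learning, dictionary scale, sparse coding, rate-distortion theory, random fields.**

## I. Introduction

Dictionary learning represents image patches as combinations of atoms fitted to the data, usually with an ℓ1 penalty on the coefficients [1], [2]. The number of atoms, called the scale of the dictionary, has to be chosen along with them.

Lu, Shi and Jia [3] made the scale part of the optimization. Their Scale Adaptive Dictionary Learning (SADL) charges a fixed price for every atom in use. It returned 23 atoms for a brick wall and 189 for a crowd, and they attributed the difference to the amount of information in the two textures. This leaves open which quantity plays the role of information, and how it determines the scale. For vector quantization, Shannon's source coding theorem answers both questions. We prove a corresponding theorem for ℓ1 dictionary learning.

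Bayesian [4] and description length [5] methods also select a scale, but give no formula for it. Recovery guarantees [6]–[8] assume that a hidden dictionary generated the data. With no limit on the scale, the learning problem becomes convex [9], but the dependence on the scale is lost.

The closest results concern data with no structure. Trade-offs between scale, error and the number of nonzero coefficients are known for worst-case or isotropic signals [10]–[12]. The ℓ1 problem with white Gaussian data and a Gaussian dictionary was analyzed by the replica method in [13]. The factor $\sqrt{\log(k/m)}$ is familiar from the approximation of a Euclidean ball by polytopes [14], [15]. We know of no earlier determination of the optimal ℓ1 learning loss for general stationary sources.

In this paper a texture is any stationary ergodic field of finite variance, and both the patch size and the redundancy grow. There are three contributions.

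1. We determine the limiting optimal loss and residual for all such scales up to exponential ones (Theorem 1).
2. For subexponential scales, one seminorm of the texture gives the leading term of the required log-redundancy (Theorem 2). Rate-distortion integrals bound this term from both sides (Theorem 3).
3. A dictionary attains the limiting loss whenever, in the SADL objective, it is no worse than the empty dictionary and no added atom improves it. For subexponential scales we also compute the scale selected by global minimizers, averaged over the penalty (Theorem 4).

## II. Analysis and Formulation

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set, and $|\cdot|_1$ for the ℓ1 norm.

Let $(T^t)_{t\in\mathbb Z^p}$ be an ergodic measure-preserving action on a probability space with sample point $\omega$. Let $\|\cdot\|$ be the norm of the associated space $L^2$. A *texture* is a real field $X_t=f\circ T^t$ with $f\in L^2$. Every stationary ergodic field of finite variance has this form on its path space. There, a function $g\in L^2$ is a shift-invariant and possibly nonlinear filter. We put $g_B=(g\circ T^t)_{t\in B}$.

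A *cube* is a set $\{0,\dots,b-1\}^p$. The patch is $x=f_Q$, where $Q$ is a cube with $m$ pixels. Limits are taken along any sequence of cubes with $m\to\infty$. The texture is fixed, and the other parameters may depend on $m$.

A dictionary $D$ is a matrix whose $|D|$ columns, the atoms, lie in the unit ball of $\mathbb R^Q$. Its loss is

$$\ell(x;D)=\min_\alpha\Big\{\tfrac12|x-D\alpha|^2+\lambda|\alpha|_1\Big\},\qquad L(D)=\mathbb E\,\ell(x;D).\tag{1}$$

The population form of the SADL objective [3] is

$$F(D)=L(D)+\mu|D|.\tag{2}$$

Minima over dictionaries of bounded size exist by compactness. Unless stated otherwise, $\alpha$ is a measurable minimizer in (1), and $y=x-D\alpha$ is the *residual*. By Lasso duality, $y$ is the projection of $x$ onto $\{v:|\langle d,v\rangle|\le\lambda\text{ for all atoms }d\}$, and

$$\ell(x;D)=\langle x,y\rangle-\tfrac12|y|^2,\qquad |y|\le|x|,\qquad |D\alpha|\le|x|,\qquad \lambda|\alpha|_1\le\tfrac12|x|^2.\tag{3}$$

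### A. Incompressible Fields

Let $B$ be a cube, and let $U\in\mathbb R^B$ be a square-integrable random vector jointly distributed with $\omega$. Define

$$e(U)=\frac{\mathbb E|U|^2}{|B|},\qquad h_U=\frac1{|B|}\sum_{t\in B}\mathbb E[U_t\mid\omega]\circ T^{-t}.$$

Stationarity and Jensen's inequality give

$$\mathbb E[h_Ug]=\frac{\mathbb E\langle U,g_B\rangle}{|B|},\qquad \|h_U\|^2\le e(U).\tag{4}$$

We call $U$ a *test* if it takes finitely many values. Its conditional law is written $P(\cdot\mid\omega)$. Its *rate* is the mutual information per pixel, $i(U)=I(U;\omega)/|B|$.

A test extends to any cube tiled by translates $t+B$: fill each tile from $P(\cdot\mid T^t\omega)$, independently given $\omega$. This preserves $e(U)$ and $h_U$ and does not increase $i(U)$. Finitely many tests can therefore be placed on a common cube.

For $R\ge0$, define the set of *incompressible fields*

$$\mathcal K_R=\Big\{g\in L^2:\ \mathbb E[h_Ug]\le\sqrt{2\max\{i(U),R\}\,e(U)}\ \text{ for every test }U\Big\}.\tag{5}$$

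It is closed, convex and symmetric. To interpret it, put

$$\Gamma_g(r)=\sup\{2\,\mathbb E[h_Ug]-e(U):\ i(U)\le r\}.$$

Then $\|g\|^2-\Gamma_g(r)$ is Shannon's distortion-rate function of the field generated by $g$.

**Lemma 1:** For $R>0$, we have $g\in\mathcal K_R$ if and only if $\Gamma_g(R)\le2R$. We have $g\in\mathcal K_0$ if and only if

$$\mathbb E\,e^{\langle v,g_B\rangle}\le e^{|v|^2/2}\quad\text{for all cubes }B\text{ and all }v\in\mathbb R^B.\tag{6}$$

The second statement is a form of the known duality between subgaussian and entropy bounds [16], [17].

*Proof:* Let $R>0$. If $g\in\mathcal K_R$, then $\Gamma_g(R)\le\max_{e\ge0}(2\sqrt{2Re}-e)=2R$. Conversely, if $\Gamma_g(R)\le2R$, optimizing over scalar multiples of $U$ gives the inequality in (5) when $i(U)\le R$. When $i(U)>R$, apply that case to the test that equals $U$ with probability $R/i(U)$, by an independent coin, and equals $0$ otherwise.

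Under (6), the Donsker–Varadhan inequality gives

$$\theta\,\mathbb E\langle U,g_B\rangle-\tfrac12\theta^2\,\mathbb E|U|^2\le I(U;\omega)$$

for all $\theta$. Hence $g\in\mathcal K_0$.

Conversely, let $g\in\mathcal K_0$ and $v\ne0$, and let $w(\omega)$ be a bounded probability density. Let $U=v$ with conditional probability $\delta w$, and $U=0$ otherwise. Then $I(U;\omega)=\delta\,\mathbb E[w\log w]+O(\delta^2)$. Letting $\delta\to0$ in (5) gives

$$\mathbb E[w\langle v,g_B\rangle]\le|v|\sqrt{2\,\mathbb E[w\log w]}\le\mathbb E[w\log w]+\tfrac12|v|^2.$$

Take $w$ proportional to $\exp\min\{\langle v,g_B\rangle,M\}$ and let $M\to\infty$ to obtain (6). ∎

### B. Dictionary Scale and Optimal Loss

For $\sigma>0$, define

$$G_R(\sigma)=\max_{g\in\sigma\mathcal K_R}\Big\{\mathbb E[fg]-\tfrac12\|g\|^2\Big\}.\tag{7}$$

The maximizer $g_\sigma$ is the projection of $f$ onto $\sigma\mathcal K_R$. Our asymptotic regime is

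$$\Lambda\to\infty,\qquad \Lambda/m\to R\in[0,\infty),\qquad \lambda/\sqrt{2\Lambda}\to\sigma\in(0,\infty).\tag{8}$$

**Theorem 1:** Assume (8) with $\Lambda=\log(k/m)$. For every texture the following hold.

(a) The optimal loss satisfies

$$\frac1m\min_{|D|\le k}L(D)\to G_R(\sigma).$$

(b) If $|D|\le k$ and $L(D)/m\to G_R(\sigma)$, then

$$\frac1m\,\mathbb E|y-(g_\sigma)_Q|^2\to0,\qquad \frac\lambda m\,\mathbb E|\alpha|_1\to\mathbb E[(f-g_\sigma)g_\sigma].$$

(c) There is a random dictionary with $k$ atoms, whose law depends only on $Q$ and $k$, for which $L(D)/m\to G_R(\sigma)$ in probability.

The Appendix contains the proof. The case $R=0$ includes every subexponential scale with $k/m\to\infty$, such as $k=m\log m$ or $k=m^2$. By (b), all asymptotically optimal dictionaries compute the same shift-invariant filter in the limit, however different their atoms are.

## III. The Scale Seminorm

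In this section $R=0$. For $h\in L^2$ and $\varepsilon\ge0$, define

$$N(h)=\sup_{g\in\mathcal K_0}\mathbb E[hg],\qquad N_\varepsilon=\min_{\|f-h\|\le\varepsilon}N(h).\tag{9}$$

By (6), $\mathcal K_0$ lies in the unit ball of $L^2$. So $N$ is a seminorm with $N(h)\le\|h\|$, and the minimum exists by weak compactness.

For $g\in\sigma\mathcal K_0$ and any $h$, we have $\mathbb E[fg]-\frac12\|g\|^2\le\frac12\|f-h\|^2+\sigma N(h)$. The projection property gives equality at $g=g_\sigma$, $h=f-g_\sigma$. Therefore

$$G_0(\sigma)=\min_h\Big\{\tfrac12\|f-h\|^2+\sigma N(h)\Big\},\qquad \sigma N(f-g_\sigma)=\mathbb E[(f-g_\sigma)g_\sigma],\tag{10}$$

and $f-g_\sigma$ is the unique minimizer.

Let $k(\varepsilon,a)$ be the least size of a dictionary that admits some measurable code $\alpha(x)$ with

$$\mathbb E|x-D\alpha|^2\le m\varepsilon^2,\qquad \mathbb E|\alpha|_1\le ma.$$

**Theorem 2:** Fix a texture and $\varepsilon>0$. If $a\to0$ and $a^2m\to\infty$, then

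$$2a^2\log\max\Big\{1,\frac{k(\varepsilon,a)}m\Big\}\to N_\varepsilon^2.$$

In particular, if $N_\varepsilon>0$, the texture needs $m\exp\big((N_\varepsilon^2+o(1))/(2a^2)\big)$ atoms.

*Proof:* The function $\varphi(u)=N_{\sqrt{2u}}$ is finite, convex and nonincreasing, and it vanishes for large $u$. By (10), $G_0(\sigma)=\min_{u\ge0}\{u+\sigma\varphi(u)\}$. If $N_\varepsilon>0$, then $\varphi$ has a negative subgradient $-1/\sigma$ at $\varepsilon^2/2$. For this $\sigma$, a minimizer in (9) is also the minimizer in (10), so

$$G_0(\sigma)=\tfrac12\varepsilon^2+\sigma N_\varepsilon,\qquad \|g_\sigma\|\le\varepsilon,\qquad N(f-g_\sigma)=N_\varepsilon.\tag{11}$$

For $c>0$, put $k_c=\lfloor m\exp(c^2/(2a^2))\rfloor$. For every $\sigma>0$, Theorem 1 applies to $k_c$ and $\lambda=\sigma c/a$, with $R=0$.

Suppose $k(\varepsilon,a)\le k_c$ along a subsequence. Theorem 1(a) gives $G_0(\sigma)\le\varepsilon^2/2+\sigma c$ for every $\sigma$. By (11), $c\ge N_\varepsilon$. This proves the lower bound.

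Now let $c>N_\varepsilon$. By continuity there is $\varepsilon'\in(0,\varepsilon)$ with $N_{\varepsilon'}<c$. We claim that some $\sigma$ satisfies $\|g_\sigma\|\le\varepsilon'$ and $N(f-g_\sigma)<c$. If $N_{\varepsilon'}>0$, use (11) at $\varepsilon'$. Otherwise $G_0(\sigma)\le\varepsilon'^2/2$ for all $\sigma$, and any large $\sigma$ works by (10).

By Theorem 1(b) and (10), an optimal dictionary of size $k_c$ then has

$$\frac{\mathbb E|y|^2}m\to\|g_\sigma\|^2<\varepsilon^2,\qquad \frac{\mathbb E|\alpha|_1}{ma}\to\frac{N(f-g_\sigma)}c<1.$$

Hence $k(\varepsilon,a)\le k_c$ for large $m$. ∎

We next compare $N_\varepsilon$ with Shannon's rate-distortion function at root-mean-square error $u>0$,

$$r_f(u)=\inf\{i(U):\ U\text{ a test},\ \mathbb E|f_B-U|^2<u^2|B|\}.$$

We use the following result of Liu [18, Theorem 3]. There is a universal $c_0>0$ such that, for every random vector $Z\in\mathbb R^m$ with finitely many values,

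$$\sup\mathbb E\langle Z,W\rangle\ge c_0\int_0^\infty\sqrt{\inf\{I(U;Z):\mathbb E|Z-U|^2\le u^2\}}\,du.\tag{12}$$

The supremum is over couplings of $Z$ with a standard Gaussian vector $W$, and $U$ takes values in the range of $Z$. The next theorem transfers this bound, and the chaining bound of [18], [19], to stationary fields.

**Theorem 3:** For every texture and every $\varepsilon>0$,

$$c_0\int_\varepsilon^\infty\sqrt{r_f(u)}\,du\ \le\ N_\varepsilon\ \le\ 12\int_{\varepsilon/2}^\infty\sqrt{r_f(u)}\,du.$$

*Proof:* For the upper bound, put $u_j=2^j\varepsilon$ and take $M$ with $u_M>\|f\|$. Fix $\delta>0$. Choose tests $U_0,\dots,U_M$ on a common cube, independent given $\omega$, with $U_M=0$ and

$$\mathbb E|f_B-U_j|^2<u_j^2|B|,\qquad i(U_j)\le r_f(u_j)+\delta.$$

The test $U_j-U_{j+1}$ has rate at most $2r_f(u_j)+2\delta$, and $e(U_j-U_{j+1})\le9u_j^2$. By (5),

$$N(h_{U_0})\le\sum_{j<M}6u_j\sqrt{r_f(u_j)+\delta}.$$

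Also $\|f-h_{U_0}\|\le\varepsilon$, by (4) applied to $f_B-U_0$. Let $\delta\to0$ and use $u_j\sqrt{r_f(u_j)}\le2\int_{u_j/2}^{u_j}\sqrt{r_f}$.

For the lower bound, first let $h\in L^2$ take finitely many values. Apply (12) to $Z=(h\circ T^t)_{t\in Q}$, draw $W$ given $Z$ from a nearly optimal coupling, and rescale $u$ by $\sqrt m$. This gives

$$\mathbb E[h\,h_W]\ge c_0\int_0^\infty\sqrt{r_h}-o(1).$$

Let $g$ be a weak limit point of $h_W$. We show that $g\in\mathcal K_0$. For $v\in\mathbb R^B$, extended by zero,

$$\langle v,(h_W)_B\rangle=\frac1m\sum_{s\in B-Q}\Big(\sum_{t\in Q}v_{s+t}\,\mathbb E[W_t\mid\omega]\Big)\circ T^s.$$

There are $(1+o(1))m$ outer terms. Each is a conditional expectation of a centered Gaussian variable of variance at most $|v|^2$. By Jensen's inequality,

$$\mathbb E\,e^{\langle v,(h_W)_B\rangle}\le e^{(1+o(1))|v|^2/2}.$$

The map $g\mapsto\mathbb E\,e^{\langle v,g_B\rangle}$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$. It is therefore weakly lower semicontinuous, and $g$ satisfies (6). Thus $N(h)\ge c_0\int_0^\infty\sqrt{r_h}$.

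Finally, choose such an $h$ within $\delta$ of a minimizer in (9). Then $N_\varepsilon\ge N(h)-\delta$ and $r_h(u)\ge r_f(u+\varepsilon+\delta)$. Let $\delta\to0$. ∎

## IV. Optimization

We obtain upper bounds on the loss by studying the residual. If the residual is still compressible, a random atom correlates with it often enough to lower the loss.

### A. Random Atoms

We need tilings along which ergodic averages converge even when the texture has periodic components. Let $B$ be a cube of side $b$. Cut $Q$ along its first coordinate into $|B|$ slabs $Q_{s'}$, indexed by $s'\in B$, whose thicknesses differ by at most one. For $s\in B$, define

$$A_s=\bigcup_{s'\in B}\{t\in s+s'+b\mathbb Z^p:\ t+B\subset Q_{s'}\}.$$

The tiles $t+B$ with $t\in A_s$ are disjoint. For fixed $B$, the sets $A_s$ are disjoint, each has $(1+o(1))m/|B|$ points, and

$$\frac1{|A_s|}\sum_{t\in A_s}\psi\circ T^t\to\mathbb E\psi\quad\text{in }L^2,\qquad\text{for every }\psi\in L^2.\tag{13}$$

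To see this, let $\Pi$ be the projection onto the $b\mathbb Z^p$-invariant functions. By the mean ergodic theorem, the average within slab $s'$ tends to $(\Pi\psi)\circ T^{s+s'}$. The mean of these limits over $s'$ is invariant under all shifts, so it equals $\mathbb E\psi$.

A *template* $(B,s,\nu,\rho)$ consists of a cube $B$, a point $s\in B$, a probability law $\nu$ with rational weights on finitely many rational points of $\mathbb R^B$, and a rational $\rho>0$. Fix an enumeration of all templates.

> **Algorithm 1** Random atom
>
> **input:** the cube $Q$ and a number $\Lambda>0$.
>
> 1. Select the $j$-th template $(B,s,\nu,\rho)$ with probability $2^{-j}$, $j\ge1$.
> 2. Activate each tile $t+B$, $t\in A_s$, independently with probability $q=\min\{1,\rho\Lambda/m\}$.
> 3. Form $V\in\mathbb R^Q$ by filling the active tiles with independent samples from $\nu$, and all other pixels with zeros.
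>
> **return** $d=V/|V|$, or $d=0$ if $V=0$.

As in universal source coding [20], mixing over countably many models costs only a constant factor for each fixed model.

**Lemma 2:** Assume (8). Let $y\in\mathbb R^Q$ be any random vector jointly distributed with $\omega$, with $\mathbb E|y|^2=O(m)$. Let $d$ be drawn by Algorithm 1, independently of $(\omega,y)$. If

$$\mathbb P(\langle d,y\rangle>\lambda+1)=O(e^{-\Lambda}),$$

then $\mathbb E[\langle x,y\rangle-\frac12|y|^2]\le mG_R(\sigma)+o(m)$.

*Proof:* Pass to a subsequence along which the left side, divided by $m$, tends to its upper limit, and along which $h_y$ converges weakly to some $g$. By (4), that limit is at most $\mathbb E[fg]-\frac12\|g\|^2$. It remains to prove $g\in\sigma\mathcal K_R$.

Fix a test $U$ on a cube $B$. Moving its values slightly preserves $i(U)$ and changes $e(U)$ and $h_U$ continuously, so we may assume that the values are rational. Let $\nu$ be a law with positive rational weights on these values, and put

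$$\kappa=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid\omega)\,\|\,\nu\big)/|B|.$$

We can make $\kappa$ arbitrarily close to $i(U)$. Fix $s\in B$ and a rational $\rho>0$ with $\rho\max\{\kappa,R\}<1$. For large $m$ we have $qm=\rho\Lambda$, which tends to infinity.

We compare two ways to generate $V$ given $(\omega,y)$. Under $\mathbb P_0$, run steps 2 and 3 with the template $(B,s,\nu,\rho)$. This template has a fixed positive probability in step 1. Hence the event $\mathcal E=\{\langle V,y\rangle>(\lambda+1)|V|\}$ has $\mathbb P_0(\mathcal E)=O(e^{-\Lambda})$.

Under $\mathbb P_1$, activate the tiles in the same way, but fill tile $t+B$ with a sample $U^{(t)}$ from $P(\cdot\mid T^t\omega)$. The log-likelihood ratio of the two experiments is

$$J=\sum_{t\text{ active}}\log\frac{P(U^{(t)}\mid T^t\omega)}{\nu(U^{(t)})}.$$

Under $\mathbb P_1$ and given $(\omega,y)$, each of $J$, $|V|^2$ and $\langle V,y\rangle$ is a sum of independent terms, one for each tile. Since $U$ has finitely many values, the conditional variances are $O(qm)$, $O(qm)$ and $O(q|y|^2)$. The conditional mean of $\langle V,y\rangle$ is $qM_s$, where

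$$M_s=\sum_{t\in A_s}\big\langle\mathbb E[U\mid\omega]\circ T^t,\ y_{t+B}\big\rangle.$$

Chebyshev's inequality and (13) give, in $\mathbb P_1$-probability,

$$\frac J{qm}\to\kappa,\qquad \frac{|V|^2}{qm}\to e(U),\qquad \frac{\langle V,y\rangle}{qm}-\frac{M_s}m\to0.\tag{14}$$

Choose $c$ with $\rho\kappa<c<1$. A change of measure gives

$$\mathbb P_1(\mathcal E)\le\mathbb P_1(J>c\Lambda)+e^{c\Lambda}\,\mathbb P_0(\mathcal E)\to0.$$

Combining this with (8) and (14), the positive part of $M_s/m-\sigma\sqrt{2e(U)/\rho}$ tends to zero in probability. Since $\mathbb EM_s^2=O(m^2)$, uniform integrability yields

$$\limsup\frac{\mathbb EM_s}m\le\sigma\sqrt{2e(U)/\rho}.$$

The sets $A_s$ together miss only $o(m)$ pixels. Bounding the missing terms by the Cauchy–Schwarz inequality, we get

$$\frac1{|B|}\sum_{s\in B}\mathbb EM_s=\sum_{t\in Q}\mathbb E[(h_U\circ T^t)\,y_t]+o(m)=m\,\mathbb E[h_Uh_y]+o(m).$$

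Thus $\mathbb E[h_Ug]\le\sigma\sqrt{2e(U)/\rho}$. Let $1/\rho$ decrease to $\max\{\kappa,R\}$, and then let $\kappa\to i(U)$. This is the inequality in (5) for $g/\sigma$. ∎

### B. Atom Insertion

As in greedy approximation [21], add an atom $d$ to $D$ and optimize only its coefficient. The loss on a patch falls by at least $\frac12(|\langle d,y\rangle|-\lambda)_+^2$. Hence, for each fixed $d$,

$$\mathbb P(\langle d,y\rangle>\lambda+1)\le2\big(L(D)-L(D\cup\{d\})\big).\tag{15}$$

Call $D$ *stable* if $F(D)\le F(\emptyset)$ and $F(D)\le F(D\cup\{d\})$ for every $d$ in the unit ball. Global minimizers of $F$ are stable. So is the result of starting from the empty dictionary and adding atoms that lower $F$, in any order, until none remains.

### C. The Scale Selected by SADL

**Theorem 4:** Fix a texture.

(a) Assume (8) with $\Lambda=\log(1/\mu)$. Then $\min_DF(D)/m\to G_R(\sigma)$. Every sequence of stable dictionaries satisfies $L(D)/m\to G_R(\sigma)$ and the conclusions of Theorem 1(b).

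(b) If in addition $R=0$ and $N(f-g_\sigma)>0$, then every such sequence has $|D|=m\,\mu^{-1+o(1)}$.

(c) Let $\lambda\to\infty$ with $\lambda^2=o(m)$, and put $\mu(\sigma)=e^{-\lambda^2/(2\sigma^2)}$. Let $k^*(\sigma)$ be the size of a global minimizer of $F$ with penalty $\mu(\sigma)$. Then, with $R=0$ and for fixed $0<\sigma_1<\sigma_2$,

$$\int_{\sigma_1}^{\sigma_2}\frac{\lambda^2\mu(\sigma)\,k^*(\sigma)}{m\,\sigma^3}\,d\sigma\ \to\ \int_{\sigma_1}^{\sigma_2}N(f-g_\sigma)\,d\sigma.$$

*Proof:* (a) A stable dictionary has $\mu|D|\le m\|f\|^2/2$. Theorem 1(a), with $k=\lceil m(1+\|f\|^2)/\mu\rceil$, gives $L(D)\ge mG_R(\sigma)-o(m)$. Stability bounds the right side of (15) by $2\mu=2e^{-\Lambda}$ for every $d$. Lemma 2 and (3) then give the matching upper bound, and Theorem 1(b) applies.

For $\min F$, the lower bound follows because minimizers are stable. The upper bound follows from Theorem 1(a) with $k=\lfloor m/(\mu\Lambda)\rfloor$, for which $\log(k/m)\sim\Lambda$ and $\mu k=o(m)$.

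(b) The upper bound on $|D|$ was just noted. Suppose $|D|\le me^{(1-\eta)\Lambda}$ along a subsequence, with $0<\eta<1$. Theorem 1(a) then gives $\liminf L(D)/m\ge G_0(\sigma/\sqrt{1-\eta})$. For $c$ slightly above $1$, the field $cg_\sigma$ is feasible in the problem defining this value. The derivative of its objective at $c=1$ is $\sigma N(f-g_\sigma)>0$. So the value exceeds $G_0(\sigma)$, contradicting (a).

(c) As a function of $\mu>0$, $\min F$ is locally a minimum of finitely many affine functions. Its derivative is almost everywhere the selected size. Since $\mu'(\sigma)=\lambda^2\mu(\sigma)/\sigma^3$, the left side is the increment of $\min F/m$ from $\mu(\sigma_1)$ to $\mu(\sigma_2)$. By (a), it tends to $G_0(\sigma_2)-G_0(\sigma_1)$. By (10), $G_0$ is concave with supergradient $N(f-g_\sigma)$ at $\sigma$, so this difference equals the right side. ∎

### D. Analysis and Discussion

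*1) Scale Adaptation:* In the averaged sense of Theorem 4(c), SADL selects

$$k^*\approx\frac{m\sigma^3}{\mu\lambda^2}\,N(f-g_\sigma)$$

atoms. The first factor depends only on the parameters. The second is the seminorm of the part of the texture that is reconstructed. This gives a precise asymptotic meaning to the observation in [3] that, at fixed parameters, more informative textures receive more atoms.

*2) Training Set Size:* In the subexponential range, the training objective has the same limit as soon as there are slightly more patches than atoms.

**Proposition 1:** Assume the hypotheses of Theorem 1 with $R=0$, and let $x_1,\dots,x_n$ be independent copies of $x$. Then

$$\frac1m\,\mathbb E\min_{|D|\le k}\frac1n\sum_{i=1}^n\ell(x_i;D)$$

tends to $G_0(\sigma)$ if $n/(k\log m)\to\infty$. It tends to $0$ if $n\le k$.

This is proved at the end of the Appendix.

*3) Scope:* The limits are taken for a fixed texture, and we give no rate of convergence. Theorem 1(c) concerns the leading order only, so training can still improve lower-order terms. We do not prove that the numerical scheme of [3] stops at a stable dictionary. The brick and crowd dictionaries of [3] have fewer atoms than pixels and lie outside the regime (8).

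## V. Texture Examples

Throughout this section $R=0$.

### A. Gaussian Textures

Let the texture be centered, with spectral density $S$ on $[0,1)^p$. By (6), every field in $\mathcal K_0$ has spectral density at most $1$. The Cauchy–Schwarz inequality for spectral measures gives $N(h)\le\int\sqrt{S_h}$ whenever $h$ has spectral density $S_h$.

Let $g$ be the linear filter of $f$ with frequency response $\min\{1,\sigma/\sqrt S\}$. Taking $h=f-g$ in (10) gives

$$G_0(\sigma)\le\int\Big[\tfrac12\min\{S,\sigma^2\}+\sigma(\sqrt S-\sigma)_+\Big]=\mathbb E[fg]-\tfrac12\|g\|^2.\tag{16}$$

If the texture is Gaussian, then $g$ generates a Gaussian field with spectral density at most $\sigma^2$, so $g\in\sigma\mathcal K_0$. Equality then holds in (16), and $g_\sigma=g$. By (10),

$$N_\varepsilon=\int(\sqrt S-\sigma)_+\qquad\text{when}\qquad\varepsilon^2=\int\min\{S,\sigma^2\}.$$

Thus Gaussian textures have the largest limiting loss among textures with a given spectral density. The level $\sigma$ is that of Shannon's reverse water-filling, whose rate is $\int(\log\sqrt S-\log\sigma)_+$.

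### B. Independent Pixels

Suppose the pixels are independent and identically distributed. By (6) and Jensen's inequality, conditioning on $X_0$ maps $\sigma\mathcal K_0$ into itself. It does not increase the distance to $f$. So $g_\sigma$ is a function of one pixel, and (7) becomes a problem about a single random variable.

Suppose further that $X_0$ is centered and takes two values. Let $v^2$ be its variance, and let $\varsigma$ be the least constant with $\mathbb Ee^{uX_0}\le e^{\varsigma^2u^2/2}$ for all $u$. Every centered function of $X_0$ is a multiple of $X_0$. Hence $g_\sigma=\min\{1,\sigma/\varsigma\}f$, and

$$N_\varepsilon=v(v-\varepsilon)/\varsigma\qquad(0<\varepsilon\le v).$$

Random signs give $N_\varepsilon=1-\varepsilon$, the same value as white Gaussian noise of unit variance. For centered dots of density $w<1/2$, we have $v^2=w(1-w)$ and $\varsigma^2=(1-2w)/(2\log\frac{1-w}w)$ [22].

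### C. Regular and Irregular Textures

Let $f$ take finitely many values, and let $H$ be the entropy rate of the texture. The tests $U=f_B$ on growing cubes give $N(f)\le\sqrt{2H}\,\|f\|$. So $N_\varepsilon=0$ for every $\varepsilon$ when $H=0$, as for an exactly periodic wall with random phase.

If $H>0$, Fano's inequality gives $r_f(u)>0$ for small $u$. Theorem 3 then gives $N_\varepsilon>0$ for small $\varepsilon$. In the regime of Theorem 2, a finite-valued texture therefore needs redundancy exponential in $a^{-2}$ at small errors if and only if its entropy rate is positive.

## VI. Conclusion

For stationary ergodic textures of finite variance, ℓ1 dictionary learning with large patches and growing redundancy reduces to a projection onto incompressible fields. At subexponential scales, the associated seminorm determines the leading term of the required log-redundancy and the averaged scale selected by SADL. Rate-distortion integrals bound it from both sides. The optimal loss at bounded redundancy, and a pointwise version of Theorem 4(c), remain open.

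## Appendix

### A. Two Converse Bounds

The first bound combines Maurey's random rounding [23] with a weighted sum over codes, as in description length analyses of ℓ1 penalties [24].

**Lemma 3:** Let $\xi_1,\dots,\xi_n$ be independent random vectors with $\mathbb Ee^{\langle v,\xi_i\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$. Let $D$ be a random member of a fixed finite family $\mathcal D$ of dictionaries with $k$ atoms. Let $\alpha_i$ be random codes with $\mathbb E|\alpha_i|_1$ and $\mathbb E|D\alpha_i|^2$ finite. Both $D$ and the codes may depend on all the $\xi_i$. For $\tau\ge2\sigma$ and $\eta>0$,

$$\sum_{i=1}^n\mathbb E\Big[\langle D\alpha_i,\xi_i\rangle-\tau|\alpha_i|_1-\frac\eta2|D\alpha_i|^2\Big]\le\frac{\sigma^2}\eta\Big(3nk\,e^{-\tau^2/(2\sigma^2)}+\log|\mathcal D|\Big).$$

*Proof:* Put $\theta=\tau/\sigma^2$, $z=e^{-\theta\tau/2}\le\frac12$ and $\Delta=\tau/\eta$. For $D'\in\mathcal D$ and $\beta_1,\dots,\beta_n\in\mathbb Z^k$, define

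$$\Psi(D',\beta)=\theta\sum_i\Big[\langle D'\beta_i,\xi_i\rangle-\frac\tau2|D'\beta_i|^2-\frac\tau2|\beta_i|_1\Big].$$

The subgaussian assumption gives

$$\mathbb E\sum_{D',\beta}e^{\Psi(D',\beta)}\le|\mathcal D|\Big(\frac{1+z}{1-z}\Big)^{nk}\le|\mathcal D|\,e^{3nkz}.$$

By Jensen's inequality, $\mathbb E\,\Psi(D,\beta)\le3nkz+\log|\mathcal D|$ for any random choice of $\beta$.

Obtain $\beta_i$ by rounding each entry of $\alpha_i/\Delta$ to an adjacent integer, independently and without bias. The variance of each entry is at most the absolute value of its mean. Averaging over the rounding alone,

$$\mathbb E\beta_i=\frac{\alpha_i}\Delta,\qquad \mathbb E|\beta_i|_1=\frac{|\alpha_i|_1}\Delta,\qquad \mathbb E|D\beta_i|^2\le\frac{|D\alpha_i|^2}{\Delta^2}+\frac{|\alpha_i|_1}\Delta.$$

Substitute these into $\mathbb E\,\Psi(D,\beta)$ and multiply by $\Delta/\theta=\sigma^2/\eta$. ∎

The second bound is a strong converse of the kind known in lossy source coding [25]. We prove the form needed for random fields.

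**Lemma 4:** Let $R>0$, $g\in\mathcal K_R$ and $\eta>0$. Let $\mathcal C$ be a deterministic finite subset of the unit ball of $\mathbb R^Q$ with $0\le\log|\mathcal C|\le mR+o(m)$. Then the event

$$\mathcal E=\Big\{\max_{d\in\mathcal C}\langle d,g_Q\rangle>(1+\eta)\sqrt{2Rm}\Big\}$$

has probability tending to zero.

*Proof:* The function $\Gamma_g$ is bounded and nondecreasing. It is concave, because tests on a common cube can be mixed and mutual information is convex in the conditional law. Let $\theta_0\ge0$ be a supergradient at $R$. Fix $\delta>0$ and put $\theta=\theta_0+\delta/R$. By Lemma 1,

$$\gamma:=\sup_U\{2\,\mathbb E[h_Ug]-e(U)-\theta\,i(U)\}\le2R-\theta R+\delta.\tag{17}$$

For a finitely supported law $\nu$ on $\mathbb R^B$, put

$$\Phi_\nu=\theta\log\sum_u\nu(u)\exp\frac{2\langle u,g_B\rangle-|u|^2}\theta.$$

By the Gibbs variational principle, $\Phi_\nu$ is the maximum over laws $\pi$ of

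$$\sum_u\pi(u)\big(2\langle u,g_B\rangle-|u|^2\big)-\theta\,\mathrm{KL}(\pi\|\nu).$$

For every test, $\mathbb E\,\mathrm{KL}(P(\cdot\mid\omega)\|\nu)\ge I(U;\omega)$, with equality when $\nu$ is the law of $U$. Therefore

$$\gamma=\sup_{B,\nu}\mathbb E\Phi_\nu/|B|.\tag{18}$$

Choose $B$ and $\nu$ within $\delta$ of this supremum. Let $\nu_0$ be the law on $\mathbb R^Q$ that fills all tiles anchored in $A_0$ independently from $\nu$ and is zero elsewhere. Then $\Phi_{\nu_0}=\sum_{t\in A_0}\Phi_\nu\circ T^t$. By (13), $\Phi_{\nu_0}/m$ converges in $L^2$ to a constant that is at least $\gamma-\delta$.

Let $\nu_1$ be uniform on $\sqrt{2Rm}\,\mathcal C$. On $\mathcal E$, keeping one term of the sum and using (17) gives

$$\Phi_{\nu_1}/m\ge2R+4R\eta-\theta R-o(1)\ge\gamma-\delta+4R\eta-o(1).$$

The mixture $\bar\nu=(\nu_0+\nu_1)/2$ satisfies $\Phi_{\bar\nu}\ge\max\{\Phi_{\nu_0},\Phi_{\nu_1}\}-\theta\log2$. Applying (18) on the cube $Q$,

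$$\gamma\ge\mathbb E\Phi_{\bar\nu}/m\ge\gamma-\delta+4R\eta\,\mathbb P(\mathcal E)-o(1).$$

Since $\delta$ is arbitrary, $\mathbb P(\mathcal E)\to0$. ∎

### B. Proof of Theorem 1

*Lower bound.* Take any sequence of dictionaries with $|D|\le k$, padded with zero atoms to size $k$. Put $\xi=(g_\sigma)_Q$. Expanding the square gives

$$\ell(x;D)=\langle x,\xi\rangle-\tfrac12|\xi|^2+\tfrac12|y-\xi|^2+\lambda|\alpha|_1-\langle D\alpha,\xi\rangle.\tag{19}$$

The first two terms together have mean $mG_R(\sigma)$. We claim that

$$\mathbb E\langle D\alpha,\xi\rangle\le\lambda\,\mathbb E|\alpha|_1+o(m).\tag{20}$$

Fix $\eta>0$. If $R=0$, Lemma 1 allows us to apply Lemma 3 with $n=|\mathcal D|=1$ and $\tau=\sigma\sqrt{2(1+\eta)\Lambda}$. Here $\tau/\lambda\to\sqrt{1+\eta}$ and $ke^{-\tau^2/(2\sigma^2)}=me^{-\eta\Lambda}=o(m)$. By (3),

$$\mathbb E\langle D\alpha,\xi\rangle-\lambda\,\mathbb E|\alpha|_1\le\eta m\|f\|^2+o(m).\tag{21}$$

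If $R>0$, apply Lemma 4 to $g_\sigma/\sigma$, with $\mathcal C$ the set of atoms and their negatives. Outside $\mathcal E$ we have $\langle D\alpha,\xi\rangle\le(1+\eta+o(1))\lambda|\alpha|_1$. On $\mathcal E$ we use $\langle D\alpha,\xi\rangle\le|x||\xi|$. The variables $|x|^2/m$ and $|\xi|^2/m$ converge in $L^1$, so they are uniformly integrable, and $\mathcal E$ contributes $o(m)$. Thus (21) holds again.

Since $\eta$ is arbitrary, (20) follows in both cases. By (19),

$$L(D)\ge mG_R(\sigma)+\tfrac12\,\mathbb E|y-\xi|^2-o(m).\tag{22}$$

*Upper bound.* Draw $d_1,\dots,d_k$ by Algorithm 1, independently of one another and of $\omega$. Let $D_j$ consist of the first $j$ of them. The expected decrements $\mathbb E[L(D_j)-L(D_{j+1})]$ are nonnegative and sum to at most $m\|f\|^2/2$. For some deterministic $j<k$, the decrement is therefore at most

$$\frac{m\|f\|^2}{2k}=\tfrac12\|f\|^2e^{-\Lambda}.$$

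By (15), the residual of $D_j$ and the atom $d_{j+1}$ satisfy the hypothesis of Lemma 2. With (3), this gives

$$\mathbb EL(D_k)\le\mathbb EL(D_j)\le mG_R(\sigma)+o(m).\tag{23}$$

*Conclusion.* Inequalities (22) and (23) prove (a). They also show that the nonnegative variable $(L(D_k)-\min_{|D|\le k}L(D))/m$ has mean tending to zero, which proves (c).

Under the hypothesis of (b), inequality (22) gives $\mathbb E|y-\xi|^2=o(m)$. Hence $\mathbb E|y|^2/m\to\|g_\sigma\|^2$, and

$$\frac\lambda m\,\mathbb E|\alpha|_1=\frac{L(D)}m-\frac{\mathbb E|y|^2}{2m}\to\mathbb E[(f-g_\sigma)g_\sigma].\qquad∎$$

### C. Proof of Proposition 1

If $n\le k$, use the normalized patches as atoms. The expected loss is at most $\lambda\,\mathbb E|x|=o(m)$.

Now let $n/(k\log m)\to\infty$. Using a minimizer of $L$ gives the upper bound.

For the lower bound, let $\mathcal D$ consist of all $k$-tuples from a $1/m$-net of the unit ball, chosen so that $\log|\mathcal D|\le mk\log(3m)=o(nm)$. By (3), moving the atoms to the net raises the loss by $O(\sqrt m)$ on any patch with $|x|^2\le m(1+\|f\|^2)$. On the remaining patches the loss is at most $|x|^2/2$, and their expected contribution is $o(m)$ by the ergodic theorem. It therefore suffices to minimize over $\mathcal D$.

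Write $x_i=f_Q(\omega_i)$ with independent $\omega_i$, and put $\xi_i=(g_\sigma)_Q(\omega_i)$. Apply Lemma 3 to the empirical minimizer in $\mathcal D$, with $\tau$ as above. This gives (21), averaged over $i$. Averaging (19) over $i$ and letting $\eta\to0$ completes the proof. ∎
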